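# THE COST OF SUPERLINEAR CONVERGENCE UNDER HÖLDER STRONG METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of $f$ are needed to solve the generalized equation $0\in f(x)+F(x)$. Here $f$ maps $\mathbb R^n$ to a Banach space $Y$ and has a derivative of class $C^q$, the mapping $F$ is known, and $f+F$ is Hölder strongly metrically subregular of order $p\in(0,1)$. We allow all deterministic methods that evaluate $f$ or its derivatives, one vector of $Y$ at a time, and we count only these evaluations. The worst-case cost of accuracy $\varepsilon$ is a power of $1/\varepsilon$ if $p(1+q)<1$, of order $\log(1/\varepsilon)$ if $p(1+q)=1$, and of order $\log\log(1/\varepsilon)$ if $p(1+q)>1$. In the last case, with $d=\lfloor 1/p\rfloor$, doubling the number of correct digits costs
$$(1+o(1))\,\frac{n^d}{d!\,\log_2\sigma_n}\qquad(n\to\infty),$$
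where $\sigma_n=n$ if $1/p$ is an integer and $\sigma_n=\min\{1,1+q-d\}/(1/p-d)$ otherwise. The number of Jacobians needed per doubling is bounded in $n$ exactly when $p>1/2$. The upper bounds come from inexact Newton-type methods that are always executable. The lower bounds hold for finite systems of smooth inequalities, whose number may grow with the accuracy.

*2020 Mathematics Subject Classification.* Primary: 49J53, 65Y20; Secondary: 49M15, 65J15, 90C31.

*Key words and phrases.* Generalized equation, inexact Newton method, Hölder strong metric subregularity, evaluation complexity, lower bound.

## 1. Introduction.

We ask how fast the generalized equation
$$0\in f(x)+F(x)\tag{1}$$
can be solved when its solution $\bar x$ is degenerate. Here $f:\mathbb R^n\to Y$ is smooth, $F:\mathbb R^n\rightrightarrows Y$ is set-valued, and $Y$ is a Banach space. Equations, systems of inequalities and variational inequalities all have this form. The standard tool is the inexact Newton iteration
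$$\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k\ne\emptyset,\tag{2}$$
in which the sets $R_k$ describe the admissible residuals. It is due to Dembo, Eisenstat and Steihaug [7] for equations and to Dontchev and Rockafellar [9] for (1).

Degeneracy is measured by the order $p$ of Hölder strong metric subregularity, that is, by an estimate $\|x-\bar x\|\le\kappa\operatorname{dist}(0,f(x)+F(x))^p$ near $\bar x$. Extending [5, 12], Ouyang and Li [14] studied (2) when $Df$ is Hölder calm of order $q$ and $p(1+q)\ge1$. Under a smallness condition on the constants, they showed that iterates which stay near $\bar x$ converge with order $p(1+q)$. Smoothness can thus be traded for regularity.

This result raises two questions. The first is whether the threshold $p(1+q)=1$ belongs to the problem or only to iteration (2). The second is what the trade costs. Calmness of order $q>1$ forces $D^2f(\bar x)=0$, so for a typical smooth $f$ the superlinear theory of (2) stops at $p=1/2$. The same barrier appears in the work of Lee and Wright [10] on proximal Newton-like methods. Models of higher degree can pass it, as Doikov and Nesterov [8] showed for uniformly convex minimization, but they use much more information about $f$.

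We answer both questions for $0<p<1$, $Df$ of class $C^q$ and deterministic methods, counting evaluations only. The threshold belongs to the problem: it separates polynomial, logarithmic and doubly logarithmic complexity (Theorem 5.1). Above it, the price of the trade is a power of the dimension. With $d=\lfloor1/p\rfloor$, the optimal number of evaluations per doubling of the correct digits is asymptotic to
$$\frac{n^d}{d!\,\log_2\sigma_n}\qquad(n\to\infty),\tag{3}$$
with $\sigma_n$ as in the abstract (Theorem 5.2). So $p=1/2$ is the first of the barriers $1/2,1/3,1/4,\dots$, and each one raises the exponent of $n$ by one. Function values alone attain (3). Neither derivatives of higher order nor smoothness beyond $q=d$ improves it. We also count Jacobians (Theorem 5.3), and show that in fixed dimension $n\ge2$ the cost grows like $p^{-n}$ when $p(1+q)\ge2$ (Theorem 5.4).

Optimal orders of iterations have been studied since [2, 3, 17]. Recently Colbrook [6] proved the Kung–Traub conjecture by an adversary argument with Wronskians in one variable, and Castro Marín [4] treated vector methods. These works concern nonsingular roots. Yudin and Gasnikov [18] give global lower bounds for Gauss–Newton methods. We know of no earlier result that determines how the local cost depends on $p$ and $n$.

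Our method adapts Shamanskii's idea [16] of reusing expensive derivative information, whose efficiency was analyzed by Brent [2]. Resisting oracles and bump functions are standard [13]. The lower bound in (3) needs two further ingredients. One is a system of inequalities that is degenerate at every scale. The other is a construction of perturbations that escape all past evaluations, and whose degree drops step by step as the scale shrinks.

Section 2 fixes the problem class and the model of computation. Section 3 analyzes the methods, and Section 4 proves the lower bounds. Section 5 combines the two.

## 2. Hölder strongly subregular problems and their complexity.

Throughout, $p\in(0,1)$, $q>0$, $L>0$ and $s:=1+q$. The norm of $\mathbb R^n$ is Euclidean, $B(x,r)$ is a closed ball, and $B:=B(0,1)$. The space $\Pi_m$ of real polynomials of degree at most $m$ has dimension $N_m:=\binom{n+m}{m}$. For $1\le m\le\lceil q\rceil$ put $w_m:=\min\{1,s-m\}$, and define
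$$|f|_q:=\max_{1\le m\le\lceil q\rceil}\ \sup_{x\ne x'}\frac{\|D^mf(x)-D^mf(x')\|}{\|x-x'\|^{w_m}} .$$
For $q\le1$ this is the Hölder constant of $Df$. The seminorm vanishes on affine maps, and
$$|f(\cdot/r)|_q\le r^{-s}|f|_q\qquad(0<r\le1).\tag{4}$$

**Definition 2.1.** The class $\mathcal P=\mathcal P(n,p,q,L)$ consists of all problems (1), with any Banach space $Y$, such that $|f|_q\le L$ and there is a solution $\bar x\in B$ with
$$\|x-\bar x\|\le\operatorname{dist}(0,f(x)+F(x))^p\qquad\forall x\in B.\tag{5}$$

Inequality (5) is Hölder strong metric subregularity of order $p$. Its constant and neighborhood have been normalized by rescaling $x$ and the norm of $Y$, which changes only $L$.

**Definition 2.2.** A *measurement* at $u\in\mathbb R^n$ is a vector
$$\lambda(f)=\sum_{|\beta|\le\lceil q\rceil}a_\beta\,\partial^\beta f(u)\in Y,\qquad a_\beta\in\mathbb R.$$
A *method* is a deterministic rule that knows $n,p,q,L,Y,F$. After $k$ measurements it names an approximation $z_k$ and the next measurement $\lambda_{k+1}$, at a point $u_{k+1}$, as arbitrary functions of the answers received. We write $\operatorname{comp}(\varepsilon)$ for the least $k$ such that some method achieves $\|z_k-\bar x\|\le\varepsilon$ on all of $\mathcal P$. The number $\operatorname{comp}_J(\varepsilon)$ is defined in the same way, with each request being a *Jacobian evaluation* $(f(u),Df(u))$.

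Values, Jacobian–vector products and directional derivatives of higher order are all measurements. A Jacobian evaluation consists of $n+1$ measurements, so
$$\operatorname{comp}_J(\varepsilon)\ge\operatorname{comp}(\varepsilon)/(n+1).\tag{6}$$
The cost of doubling the number of correct digits is described by
$$\underline K:=\liminf_{\varepsilon\to0}\frac{\operatorname{comp}(\varepsilon)}{\log_2\log(1/\varepsilon)},\qquad \overline K:=\limsup_{\varepsilon\to0}\frac{\operatorname{comp}(\varepsilon)}{\log_2\log(1/\varepsilon)},$$
and by the corresponding numbers $\underline K_J,\overline K_J$.

**Example 2.3.** Let $Y$ be $\ell^\infty$, or $\mathbb R^m$ with the maximum norm, and let $F\equiv Y_+$ be the nonnegative cone. Then (1) is the *system of inequalities* $f_i(x)\le0$, and
$$\operatorname{dist}(0,f(x)+F(x))=\sup_i\max\{f_i(x),0\}.$$
All our hard problems are of this kind.

The upper bounds use subregularity only through the following observation.

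**Lemma 2.4.** *Consider a problem in $\mathcal P$. Suppose that $\|z-\bar x\|\le r$ and $\|\tilde f-f\|\le\delta$ on $B(z,r)$. Then there is a point $z^+\in B\cap B(z,r)$ with*
$$\operatorname{dist}(0,\tilde f(z^+)+F(z^+))\le\delta,\tag{7}$$
*and every such point satisfies $\|z^+-\bar x\|\le(2\delta)^p$.*

*Proof.* The point $\bar x$ satisfies (7). Any $z^+$ as above has $\operatorname{dist}(0,f(z^+)+F(z^+))\le2\delta$, so (5) applies. □

A finite set of values at points of $B$, together with first partial derivatives if $m\ge1$, is *determining* for $\Pi_m$ if it annihilates no nonzero element of $\Pi_m$. Choose from it a basis $\mu_i$ of $\Pi_m^*$, with dual basis $P_i$. Then $I^mh:=\sum_i\mu_i(h)P_i$ is a projection onto the $Y$-valued polynomials of degree at most $m$. Let $I^m_{z,r}$ be this operator transported to $B(z,r)$.

Values at $N_m$ suitable points are determining. For $m\ge1$, Jacobian evaluations at $N_{m-1}$ suitable points are also determining, since they determine the gradient and one value.

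**Lemma 2.5.** *Let $a\in\{1,3\}$. Suppose that $D^mh$ is Hölder continuous on $B(z,ar)$ with exponent $w\in(0,1]$ and constant $L'$. Then*
$$\|D^i(h-I^m_{z,r}h)\|\le CL'r^{m+w-i}\quad\text{on }B(z,ar),\qquad 0\le i\le m,$$
*where $C$ depends only on $n$, $m$ and the determining set.*

*Proof.* By scaling we may take $z=0$ and $r=1$. Let $h_0$ be the Taylor polynomial of $h$ of degree $m$ at $0$. Then $h-I^mh=(h-h_0)-I^m(h-h_0)$, and the derivatives of $h-h_0$ up to order $m$ are bounded by $3^{m+1}L'$ on $B(0,a)$. □

## 3. Convergence of inexact Newton-type methods with polynomial models.

We start with two direct uses of Lemmas 2.4 and 2.5.

**Proposition 3.1.** (i) *Using values only, one can pass from a guaranteed error $R\le1$ to the error $R/2$ with $O(\max\{1,R^{-n(1/(ps)-1)}\})$ evaluations.*

(ii) *If $1\le m\le\lceil q\rceil$ and $\tau:=p(m+w_m)>1$, then $\overline K\le N_m/\log_2\tau$ and $\overline K_J\le N_{m-1}/\log_2\tau$.*

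*Proof.* (i) Let $\|z-\bar x\|\le R$ and $h:=\min\{R,cR^{1/(ps)}\}$, with $c>0$ small. Cover $B(z,R)$ by $O((R/h)^n)$ balls of radius $h$, and interpolate $f$ with degree $\lceil q\rceil$ on each. This gives a piecewise polynomial model with error at most $CLh^s$. Lemma 2.4 yields the error $(2CLh^s)^p\le R/2$.

(ii) Starting from $z=0$ and $R=1$, part (i) makes $R$ as small as we like at a fixed cost. Lemma 2.4 with the model $I^m_{z,R}f$ then replaces $R$ by $C'R^\tau$. For small initial $R$, each such step increases $\log_2\log(1/R)$ asymptotically by $\log_2\tau$. □

The method in (ii) is not optimal, because it discards the most expensive coefficients after a single use. Assume $ps>1$ and set
$$d:=\lfloor1/p\rfloor,\qquad\theta:=1/p-d,\qquad w:=w_d=\min\{1,s-d\}.\tag{8}$$
Then $1\le d\le\lceil q\rceil$ and $0\le\theta<w$. Fix determining sets for $\Pi_d$ and $\Pi_{d-1}$, a constant $C$ for which Lemma 2.5 holds for both, and an integer $\nu\ge1$. Given $z$ and $R$ with $\|z-\bar x\|\le R$, one *cycle* of our method runs as follows.

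1. Compute $P:=I^d_{z,R}f$. Set $y_0:=z$ and $r_0:=R$.
2. For $i=0,\dots,\nu-1$, compute $Q_i:=I^{d-1}_{y_i,r_i}(f-P)$ and set $\delta_i:=C^2LR^wr_i^d$. Choose any $y_{i+1}\in B\cap B(y_i,r_i)$ with
$$\operatorname{dist}\big(0,(P+Q_i)(y_{i+1})+F(y_{i+1})\big)\le\delta_i,$$
and set $r_{i+1}:=(2\delta_i)^p$.
3. Return $y_\nu$ and $r_\nu$ as the new $z$ and $R$.

For $d=1$ this is an inexact Shamanskii iteration.

**Theorem 3.2.** *Let $ps>1$. If $R$ is below a threshold that is uniform over $\mathcal P$, then the cycle is executable and $\|y_\nu-\bar x\|\le r_\nu=C'R^{\tau_\nu}$, where*
$$\tau_\nu=\frac w\theta-\Big(\frac w\theta-1\Big)(pd)^\nu\ \text{ if }\theta>0,\qquad\tau_\nu=1+pw\nu\ \text{ if }\theta=0.$$
*Consequently*
$$\overline K\le\frac{N_d+\nu N_{d-1}}{\log_2\tau_\nu}.\tag{9}$$
*If $d\ge2$ and some $E$ Jacobian evaluations are determining for $\Pi_d$, then $\overline K_J\le(E+\nu N_{d-2})/\log_2\tau_\nu$.*

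*Proof.* By Lemma 2.5, $\|D^d(f-P)\|\le CLR^w$ on $B(z,3R)$.

Suppose that $\|y_i-\bar x\|\le r_i\le R$. Then $B(y_i,r_i)\subset B(z,3R)$, so $D^{d-1}(f-P)$ is Lipschitz on $B(y_i,r_i)$ with constant $CLR^w$. Lemma 2.5 now gives $\|f-P-Q_i\|\le\delta_i$ on this ball. By Lemma 2.4, the point $y_{i+1}$ exists and $\|y_{i+1}-\bar x\|\le r_{i+1}$. Moreover $r_{i+1}\le(2C^2L)^pR^{p(d+w)}\le R$ for small $R$, since $p(d+w)>1$.

It follows that each $r_i$ is a constant times $R^{\tau_i}$, where $\tau_0=1$ and $\tau_{i+1}=pw+pd\,\tau_i$. Solving this recurrence gives the stated formulas, and $\tau_\nu>1$. The bounds on $\overline K$ and $\overline K_J$ follow as in Proposition 3.1(ii). □

The hypotheses of [14, Theorem 3.2] do not guarantee that the Newton iterates exist, as its authors point out. Here the tolerance is large enough for $\bar x$ to be admissible in every subproblem, so the next iterate always exists.

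## 4. Lower bounds under Hölder strong metric subregularity.

We first reduce lower bounds to the construction of scalar functions that a method cannot see. A request $\lambda_j$ at $u_j$ may be a measurement or a Jacobian evaluation. In both cases it also acts linearly on scalar functions. We may assume that a method is defined for all sequences of answers and never stops.

Let $0<\gamma\le1/2$, and let $1=r_0>r_1>\cdots>0$ satisfy $r_{j+1}\le\gamma r_j/4$. We will choose centers $c_j$ with $c_0=0$ and $\|c_j-c_{j-1}\|\le r_j$. Then
$$\|c_j-c_k\|\le2r_{k+1}\qquad(j\ge k).\tag{10}$$
Put $\omega:=16\sqrt n$ and $U_j:=B(c_j,2\omega r_j)$. These balls are nested.

**Lemma 4.1.** *There is $\eta=\eta(n,p,L)>0$ with the following property. Consider a method. Suppose that, whatever answers it has received, once it has named $z_{j-1}$ and $\lambda_j$ we can choose $c_j$ and a smooth function $g_j:\mathbb R^n\to\mathbb R$ such that*

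(a) *$\|c_j-c_{j-1}\|\le r_j$ and $\|c_j-z_{j-1}\|\ge\gamma r_j$;*

(b) *$g_j(c_j)=1$ and $\lambda_i(g_j)=0$ for all $i<j$;*

(c) *$|g_j|_q\le\eta\,r_j^{-1/p}$ and $\sum_{i=1}^j r_i\sup_{U_i}\|\nabla g_i\|\le1/3$.*

*Then for every $k$ there is a system of $2n(k+2)$ inequalities in $\mathcal P$ on which*
$$\|z_k-\bar x\|\ge\gamma r_{k+1}/2.\tag{11}$$
*There is also one countable system in $\mathcal P$ on which (11) holds for all $k$.*

*Proof.* We construct the countable system first. Define maps $\Phi_j:\mathbb R^n\to\mathbb R^n$ by
$$\Phi_0(x):=x,\qquad\Phi_j(x):=\Phi_{j-1}(x)-g_j(x)\,\Phi_{j-1}(c_j).$$
Then $\Phi_j(c_j)=0$. We claim that
$$\|D\Phi_j-\mathrm{Id}\|\le1/2\quad\text{on }U_j.\tag{12}$$
If this holds for all indices below $j$, then $\|\Phi_{i-1}(c_i)\|\le\frac32r_i$ for $i\le j$. The second inequality in (c) then gives (12) for $j$.

Let $\Lambda_j:=4\sqrt n\,(\omega r_j)^{1/p-1}$. The components of $f$ are
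$$\Lambda_j\big(\pm\Phi_{j,i}(x)-3r_{j+1}\big),\qquad j\ge0,\quad1\le i\le n,\tag{13}$$
where $\Phi_{j,i}$ is the $i$th coordinate of $\Phi_j$.

*The answers.* When the method names $\lambda_k$, we choose $c_k$ and $g_k$. We then answer with the data of (13), with $\Phi_j$ replaced by $\Phi_k$ for all $j>k$. For such $j$, the difference $\Phi_j-\Phi_k$ is a combination of $g_{k+1},\dots,g_j$ with constant vector coefficients. By (b) it is annihilated by $\lambda_k$. So every answer agrees with the final $f$.

*The solution.* Let $\bar x:=\lim c_j\in B$. By (10) and (12), $\|\Phi_j(\bar x)\|\le3r_{j+1}$, so $\bar x$ is feasible. Inequality (11) follows from (a) and (10).

*Smoothness.* By (c), the seminorm of each component (13) is at most
$$\tfrac32\eta\Lambda_j\sum_{i=1}^jr_i^{1-1/p}\le\frac{6\sqrt n\,\omega^{1/p-1}\eta}{1-2^{1-1/p}}.$$
This is at most $L$ for a suitable $\eta$. The values and gradients of the components at $\bar x$ are uniformly bounded. By Taylor's formula, $f$ is therefore a $C^{\lceil q\rceil}$ map into $\ell^\infty$ with $|f|_q\le L$.

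*Subregularity.* Let $x\in B$ and $t:=\|x-\bar x\|>0$. Choose $j\ge0$ with $\omega r_{j+1}<t\le\omega r_j$. Then $x\in U_j$ and $\|x-c_j\|\ge7t/8$. By (12),
$$\|\Phi_j(x)\|_\infty-3r_{j+1}\ge\frac{7t}{16\sqrt n}-\frac{3t}{16\sqrt n}=\frac t{4\sqrt n}.$$
Hence some component of $f(x)$ is at least $(\omega r_j)^{1/p-1}t\ge t^{1/p}$, which proves (5).

For the finite system, keep only the indices $j\le k+1$ in (13) and replace $r_{k+2}$ by $0$. The same argument applies, with $\bar x=c_{k+1}$. □

A polynomial of degree $d$ can escape about $N_d$ measurements. It must, however, still be large at a center that is chosen later and on a much smaller scale. The next two lemmas provide this control.

For a finite-dimensional space $H$ of polynomials, let $\operatorname{rk}_mH$ be the largest rank, over $c\in\mathbb R^n$, of the *$m$-jet map* $P\mapsto(\partial^\beta P(c))_{|\beta|\le m}$ on $H$.

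**Lemma 4.2.** *The ratio $\operatorname{rk}_mH/N_m$ is nonincreasing in $m$.*

*Proof.* Let $\phi$ be a vector whose entries form a basis of $H$. Order the multi-indices by degree and then lexicographically. Let $S$ be the set of $\beta$ such that $\partial^\beta\phi$ is not a linear combination of the earlier vectors $\partial^\alpha\phi$ over the field of rational functions. Then $\operatorname{rk}_mH=\#\{\beta\in S:|\beta|\le m\}$.

Differentiating a linear relation shows that $\beta\notin S$ implies $\beta+e_i\notin S$. Let $S_m:=\{\beta\in S:|\beta|=m\}$. It follows that
$$(m+1)\,\#S_{m+1}=\sum_{\alpha\in S_{m+1}}\sum_{i=1}^n\alpha_i\le\sum_{\beta\in S_m}\sum_{i=1}^n(\beta_i+1)=(m+n)\,\#S_m.$$
The number $h_m$ of all multi-indices of degree $m$ satisfies $(m+1)h_{m+1}=(m+n)h_m$. So $\#S_m/h_m$ is nonincreasing, and so are its running weighted means $\operatorname{rk}_mH/N_m$. □

Both steps of this proof are classical. The first is the generalized Wronskian argument familiar from [15], and the second is a weak form of Macaulay's theorem [11].

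We need a quantitative version. Fix a degree $\bar m$. For $P\in\Pi_{\bar m}$ define
$$\|P\|^{(m)}_{c,r}:=\sum_{|\beta|\le m}\frac{r^{|\beta|}}{\beta!}|\partial^\beta P(c)|,\qquad\|P\|_{c,r}:=\|P\|^{(\bar m)}_{c,r}.$$
A subspace $H\subset\Pi_{\bar m}$ is *$(m,\Gamma)$-controlled at $(c,r)$* if $\|P\|_{c,r}\le\Gamma\|P\|^{(m)}_{c,r}$ for all $P\in H$.

**Lemma 4.3.** *Let $H$ be $(m,\Gamma)$-controlled at $(c,r)$.*

(i) *If $r'\le r$, then $H$ is $(m,\Gamma)$-controlled at $(c,r')$, and $\|P\|_{c,r}\le\Gamma(r/r')^m\|P\|_{c,r'}$ for $P\in H$.*

(ii) *There is $\delta=\delta(n,\bar m,\Gamma)>0$ such that $H$ is $(m,3\Gamma)$-controlled at $(c',r)$ whenever $\|c'-c\|\le\delta r$.*

(iii) *Let $0\le m'<m$ and $\gamma>0$. There is $\Gamma'=\Gamma'(n,\bar m,\Gamma,\gamma)$ with the following property. For every $c'\in B(c,r)$ outside a set of relative volume at most $\gamma$, some subspace $H'\subset H$ is $(m',\Gamma')$-controlled at $(c',r)$ and satisfies*
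$$\dim H'/N_{m'}\ge\dim H/N_m.$$

*Proof.* We may take $c=0$ and $r=1$.

(i) On passing to $r'$, the terms with $|\beta|\le m$ are multiplied by at least $(r')^m$, and the other terms by at most $(r')^m$. Both claims follow.

(ii) Moving the center by $\delta\le1$ changes $\|P\|_{0,1}$ and $\|P\|^{(m)}_{0,1}$ by at most $C\delta\|P\|_{0,1}$. It suffices to take $C\delta\le1/(2\Gamma)$.

(iii) The $m$-jet map at $0$ is injective on $H$, so $\operatorname{rk}_mH=\dim H$. By Lemma 4.2, there is a subspace $H'$ of the required dimension on which the $m'$-jet map at some point is injective. Injectivity can then fail only on the zero set of a nonzero polynomial. So it holds on a compact set $E\subset B$ whose complement in $B$ has relative volume at most $\gamma$.

By compactness, $H'$ is $(m',\Gamma'')$-controlled at $(c',1)$ for all $c'\in E$, with one constant $\Gamma''$. The same is true, with $2\Gamma''$, for all subspaces close to $H'$ in the Grassmannian. Every subspace close to $H$ contains one of these. Finally, the $(m,\Gamma)$-controlled subspaces of each dimension form a compact set, so finitely many such neighborhoods cover them. This gives a uniform $\Gamma'$. □

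We also need cutoffs. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,1/2)$ and has compact support in the open unit ball. Put
$$\chi_k(x):=\chi\big(2(x-c_k)/(\gamma r_k)\big).$$
Suppose that $\|c_k-u_k\|\ge\gamma r_k$ for all $k\ge1$, and that all ratios $r_{k+1}/r_k$ are small enough in terms of $n$ and $\gamma$. By (10), $\chi_k$ vanishes near $u_1,\dots,u_k$ and equals $1$ on $U_j$ for $j>k$. By (4), for $P\in\Pi_{\bar m}$ and $j>k$,
$$|\chi_kP|_q\le Cr_k^{-s}\|P\|_{c_j,r_k},\qquad\sup_{U_j}\|\nabla(\chi_kP)\|\le\frac{C\|P\|_{c_j,r_{j-1}}}{r_{j-1}}.\tag{14}$$
Here $C$ depends only on $n,q,\bar m,\gamma$.

We can now prove the main lower bound.

**Theorem 4.4.** *Let $T\ge1$, and let $0=m_0<m_1<\dots<m_T\le s$ and $1=M_0<M_1<\dots<M_T$ be integers. Let $\rho>1$, and suppose that*
$$\sum_{i=1}^T\frac{M_i-M_{i-1}}{N_{m_i}}<1,\tag{15}$$
$$S:=\sum_{i=0}^{T-1}(m_{i+1}-m_i)\rho^{-M_i}+(s-m_T)\rho^{-M_T}<\frac1p.\tag{16}$$
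*Then there is $A'>0$ such that, for every method using measurements and every $k$, some system of $2n(k+M_T+2)$ inequalities in $\mathcal P$ has*
$$\|z_k-\bar x\|\ge\exp(-A'\rho^k).$$
*For each method, one countable system in $\mathcal P$ has this property for all $k$. In particular, $\underline K\ge1/\log_2\rho$.*

*Proof.* Delay the method by inserting $M_T$ zero measurements at the start. It suffices to verify the hypotheses of Lemma 4.1 for the delayed method, with
$$\gamma:=\frac1{T+3},\qquad r_k:=\exp(-A\rho^k)\quad(k\ge1).$$
Work in $\Pi_{\bar m}$ with $\bar m:=m_T$. Put $\Gamma_T:=1$. Recursively, let $\Gamma_{i-1}$ be the constant of Lemma 4.3(iii) for $\Gamma=3\Gamma_i$.

These constants do not depend on $A$, and $\sum_kr_{k+1}/r_k\to0$ as $A\to\infty$. We take $A$ so large that (14) holds, and that Lemma 4.3(ii) applies, for every $\Gamma_i$, to shifts of length $2r_{k+1}$ at scale $r_k$.

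*Step 1: the subspaces.* For $j\le M_T$ take $g_j\equiv1$. For $j>M_T$ write $k_i:=j-M_i$, so that $k_T<\dots<k_0=j-1$. We construct spaces
$$\Pi_{\bar m}=H_{j,T}\supset H_{j,T-1}\supset\dots\supset H_{j,0},$$
choosing $H_{j,i}$ at stage $k_i$, with these properties:

- $H_{j,i}$ is $(m_i,\Gamma_i)$-controlled at $(c_{k_i},r_{k_i})$;
- $\lambda_k(\chi_{k_T}P)=0$ for all $P\in H_{j,i}$ and $k\le k_i$;
- $\dim H_{j,i}/N_{m_i}\ge1-\sum_{t>i}(M_t-M_{t-1})/N_{m_t}$.

We will also have $\|c_k-u_k\|\ge\gamma r_k$ at every stage. The three properties then hold for $i=T$, since $\chi_{k_T}$ vanishes near $u_1,\dots,u_{k_T}$.

Suppose that $H_{j,i}$ has been chosen, and that the method has just named $\lambda_k$ with $k=k_{i-1}$. Let
$$\tilde H:=\{P\in H_{j,i}:\ \lambda_t(\chi_{k_T}P)=0\ \text{ for }k_i<t\le k\}.$$
Its codimension in $H_{j,i}$ is at most $M_i-M_{i-1}$. By (10) and Lemma 4.3(ii), (i), it is $(m_i,3\Gamma_i)$-controlled at $(c_{k-1},r_k)$. Lemma 4.3(iii) provides a subspace $H_{j,i-1}\subset\tilde H$ with all three properties, as long as $c_k\in B(c_{k-1},r_k)$ avoids a set of relative volume at most $\gamma$.

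At a given stage $k$, at most $T$ pairs $(j,i)$ have $k_{i-1}=k$. We also exclude the balls of radius $\gamma r_k$ about $u_k$ and $z_{k-1}$. The total excluded relative volume is at most $(T+2)\gamma<1$. So one choice of $c_k$ meets all these requirements, and it satisfies (a).

*Step 2: the function $g_j$.* By (15), $H_{j,0}\ne\{0\}$. By (10) and Lemma 4.3(ii), each $H_{j,i}$ is $(m_i,3\Gamma_i)$-controlled at $(c_j,r_{k_i})$. The case $i=0$ shows that there is $P\in H_{j,0}$ with
$$P(c_j)=1,\qquad\|P\|_{c_j,r_{j-1}}\le3\Gamma_0.$$
Set $g_j:=\chi_{k_T}P$. Then (b) holds.

Since $P$ lies in every $H_{j,i}$, Lemma 4.3(i) gives
$$\|P\|_{c_j,r_{k_i}}\le3\Gamma_i\,(r_{k_i}/r_{k_{i-1}})^{m_i}\,\|P\|_{c_j,r_{k_{i-1}}},\qquad1\le i\le T.$$
Multiply these inequalities, and use (14) and $r_{k_i}=r_j^{\rho^{-M_i}}$. We obtain
$$|g_j|_q\le C\,r_{k_T}^{-(s-m_T)}\prod_{i=0}^{T-1}r_{k_i}^{-(m_{i+1}-m_i)}=Cr_j^{-S},\qquad\sup_{U_j}\|\nabla g_j\|\le\frac C{r_{j-1}},$$
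with $C$ independent of $A$ and $j$. Since $S<1/p$, condition (c) holds for large $A$. Lemma 4.1 completes the proof. □

The remaining lower bounds are more elementary.

**Proposition 4.5.** *The following hold for small $\varepsilon$, with some $c>0$.*

(i) *If $ps<1$, then $\operatorname{comp}(\varepsilon)$ and $\operatorname{comp}_J(\varepsilon)$ are at least $c\,\varepsilon^{-n(1/(ps)-1)}$.*

(ii) *If $ps=1$, then both are at least $c\log(1/\varepsilon)$.*

(iii) *If $s>2$, $\rho>1$ and $2\rho^{-1}+(s-2)\rho^{-n-1}<1/p$, then $\underline K_J\ge1/\log_2\rho$.*

*Proof.* (i) Given $k$, let $a:=\lceil(k+1)^{1/n}\rceil$, and put
$$R:=c'a^{-ps/(1-ps)},\qquad h:=R/(4a),\qquad\delta:=\eta'h^s,$$
where $\eta',c'>0$ are small. For $v\in[-R,R]^n$, write $\psi(x):=\chi((x-v)/h)$. Consider the system of $4n+1$ inequalities with components
$$2^{1/p}\sqrt n\,(\pm x_i-R),\qquad\delta(1-\psi(x)),\qquad\pm\delta h^{-1}(x_i-v_i)\psi(x).$$
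It has the solution $v$, and $|f|_q\le L$ for small $\eta'$ by (4).

Let $x\in B$ and $t:=\|x-v\|\le2$. If $t\ge4\sqrt nR$, then a component of the first kind is at least $2^{1/p-1}t\ge t^{1/p}$. Otherwise we distinguish $\psi(x)\le1/2$ from $\psi(x)>1/2$, and find a component that is at least
$$\frac\delta{2\sqrt n}\min\{1,t/h\}\ge\frac{\delta t}{8nR}.$$
This is at least $t^{1/p}$ provided that $\delta\ge8nR(4\sqrt nR)^{1/p-1}$, which holds for small $c'$. So the system belongs to $\mathcal P$.

Answer the first $k$ requests as if $\psi\equiv0$. One of the cubes $\pm[R/2,R]^n$ is at distance at least $R/2$ from $z_k$. Divide it into $a^n>k$ cubes of side $2h$. One of them has no point $u_1,\dots,u_k$ in its interior; let $v$ be its center. All answers agree with the resulting system, and $\|z_k-v\|\ge R/2$. This gives (i).

(ii) Take $\gamma=1/2$ and $r_j=\vartheta^j$ with $\vartheta$ small. Among the three points $c_{j-1}$ and $c_{j-1}\pm r_je_1$, one is at distance at least $r_j/2$ from both $u_j$ and $z_{j-1}$; call it $c_j$. Let $g_j:=\chi_{j-1}$. This function is constant on $U_j$, and
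$$|g_j|_q\le Cr_{j-1}^{-s}=C\vartheta^sr_j^{-1/p}.$$
So Lemma 4.1 applies for small $\vartheta$.

(iii) Take $\gamma=1/2$ and $r_j=\exp(-A\rho^j)$. Delay the method by $n+1$ zero requests, and let $g_j\equiv1$ for $j\le n+1$.

At stage $k$, choose an affine function $\ell_k$ with $\|\nabla\ell_k\|=1$ that vanishes at $u_k$ and at the $n-1$ preceding points, or at all preceding points if $k<n$. Among $c_{k-1}$ and $c_{k-1}\pm r_k\nabla\ell_k$, choose $c_k$ with $|\ell_k(c_k)|\ge r_k/2$ and $\|c_k-z_{k-1}\|\ge r_k/2$. Then also $\|c_k-u_k\|\ge r_k/2$.

For $j>n+1$, we have $|\ell_{j-1}(c_j)|\ge r_{j-1}/4$. Put
$$g_j:=\chi_{j-n-1}\cdot\big(\ell_{j-1}/\ell_{j-1}(c_j)\big)^2.$$
This function and its gradient vanish at $u_1,\dots,u_{j-1}$. By (14), $|g_j|_q\le Cr_{j-n-1}^{2-s}r_{j-1}^{-2}$ and $\|\nabla g_j\|\le C/r_{j-1}$ on $U_j$. The hypothesis on $\rho$ gives (c) for large $A$, and Lemma 4.1 applies. □

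## 5. The cost of convergence under Hölder strong metric subregularity.

Our first result shows that the threshold of [14] governs every method.

**Theorem 5.1.** *Fix $n\ge1$, $p\in(0,1)$ and $q,L>0$. As $\varepsilon\to0$, both $\operatorname{comp}(\varepsilon)$ and $\operatorname{comp}_J(\varepsilon)$ lie between positive constant multiples of*
$$\begin{cases}\varepsilon^{-n\left(\frac1{p(1+q)}-1\right)}&\text{if }p(1+q)<1,\\ \log(1/\varepsilon)&\text{if }p(1+q)=1,\\ \log\log(1/\varepsilon)&\text{if }p(1+q)>1.\end{cases}$$

*Proof.* For the first two cases, sum Proposition 3.1(i) over $R=1,1/2,1/4,\dots$, and use Proposition 4.5(i), (ii). In the third case, the upper bound is Proposition 3.1(ii) with $m=\lceil q\rceil$. The lower bound follows from (6) and Theorem 4.4, with $T=m_1=1$, $M_1=2$ and $\rho$ large. □

The next theorem is our main result. With $d,\theta,w$ as in (8), put
$$\sigma_n:=w/\theta\ \text{ if }\theta>0,\qquad\sigma_n:=n\ \text{ if }\theta=0.$$

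**Theorem 5.2.** *Fix $p\in(0,1)$ and $q,L>0$ with $p(1+q)>1$. As $n\to\infty$, both $\underline K$ and $\overline K$ equal*
$$(1+o(1))\,\frac{n^{d}}{d!\,\log_2\sigma_n},\qquad d=\lfloor1/p\rfloor.$$
*The method of Section 3 attains this cost using values of $f$ only.*

*Proof.* Note that $N_d\sim n^d/d!$.

For the upper bound, take $\nu:=\lceil n/\log n\rceil$ in (9). Then $\nu N_{d-1}=o(N_d)$, and Theorem 3.2 gives $\log\tau_\nu\sim\log\sigma_n$.

For the lower bound, fix $\delta\in(0,1/4)$. Take $T:=\min\{d+1,\lceil q\rceil\}$ and $m_i:=i$. Define the lags by
$$M_d-M_{d-1}:=\lfloor(1-\delta)N_d\rfloor,\qquad M_i-M_{i-1}:=\Big\lfloor\frac{\delta N_i}{d+1}\Big\rfloor\quad(i\ne d).$$
For large $n$ these differences are positive, and (15) holds. Let
$$\rho:=\sigma_n^{1/((1-2\delta)N_d)}.$$
Since $M_d\ge(1-\delta)N_d$, we have $\rho^{-M_d}\le\sigma_n^{-1-\delta}$.

Below, $c$ denotes positive constants independent of $n$. If $T=d$, then $s-T=w$. If $T=d+1$, then $w=1$ and $M_{d+1}\ge cnN_d$. In both cases,
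$$S\le d-1+\rho^{-M_{d-1}}+w\sigma_n^{-1-\delta}+O(e^{-cn}).$$

If $\theta>0$, this gives $S\le d+\theta(w/\theta)^{-\delta}+o(1)$, which is less than $d+\theta=1/p$ for large $n$.

If $\theta=0$, then $d\ge2$ and $M_{d-1}\ge cN_d/n$. Hence $\rho^{-M_{d-1}}\le1-c(\log n)/n$, and for large $n$
$$S\le d-c(\log n)/n+O(n^{-1-\delta})<d=1/p.$$

In either case Theorem 4.4 yields $\underline K\ge(1-2\delta)N_d/\log_2\sigma_n$ for large $n$. Since $\delta$ is arbitrary, the proof is complete. □

In [14, Theorem 3.4], quasi-Newton iterates reach the order $p(1+q)$ under a Dennis–Moré-type hypothesis on the matrices. The proof above shows that, for $p<1$ and large $n$, no update using one value of $f$ per iteration can guarantee that order on $\mathcal P$. The best guaranteed order per iteration tends to $1$.

We turn to methods that use full Jacobians, as (2) does. We use the following case of the Alexander–Hirschowitz theorem [1]. Let $d\ge3$ and $n\ge5$. For $E$ general points of $\mathbb C^n$, the polynomials of degree at most $d$ that vanish together with their gradients at these points form a space of dimension $\max\{0,N_d-E(n+1)\}$. The admissible $E$-tuples form a nonempty Zariski open set, so they can be taken in the real ball $B$.

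**Theorem 5.3.** *Fix $p\in(0,1)$ and $q,L>0$ with $p(1+q)>1$.*

(i) *If $p>1/2$, then $\overline K_J\le1/\log_2\big(p(1+\min\{1,q\})\big)$ for all $n$.*

(ii) *If $1/3<p\le1/2$, then, as $n\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac n{\log_2\sigma_n}\le\underline K_J\le\overline K_J\le(1+o(1))\frac n{\log_2\sigma_n}.$$
*If $p=1/2$ or $q\le2$, the factor $1/2$ can be replaced by $1$.*

(iii) *If $p\le1/3$, then both $\underline K_J$ and $\overline K_J$ equal $(1+o(1))\,n^{d-1}/(d!\log_2\sigma_n)$ as $n\to\infty$.*

*Proof.* Part (i) is Proposition 3.1(ii) with $m=1$.

The general lower bounds in (ii) and (iii) follow from (6) and Theorem 5.2. For the upper bounds, use Theorem 3.2 with $\nu=\lceil n/\log n\rceil$. Take $E=n+1$ if $d=2$, and $E=\lceil N_d/(n+1)\rceil$ if $d\ge3$. In both cases $\nu N_{d-2}=o(E)$.

It remains to improve the lower bound in (ii). Fix $\delta>0$ and let $\rho:=\sigma_n^{(1+\delta)/n}$. If $p<1/2$ and $q\le2$, then $s-2=w$, and
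$$2\rho^{-1}+w\rho^{-n-1}<2+\theta=1/p.$$
If $p=1/2$, then for large $n$
$$2\rho^{-1}+(s-2)\rho^{-n-1}\le2-c(\log n)/n+O(n^{-1-\delta})<2.$$
Proposition 4.5(iii) gives $\underline K_J\ge n/((1+\delta)\log_2\sigma_n)$ in both cases. □

So the condition $p>1/2$ in the superlinear theory of Newton's method is exactly the condition under which a number of Jacobians independent of $n$ can double the accuracy on $\mathcal P$.

Finally, we give bounds that hold in each fixed dimension.

**Theorem 5.4.** *Let $n\ge2$, $p\le1/4$ and $p(1+q)\ge2$. Then*
$$\Big\lfloor\frac14\binom{n+\lfloor1/(2p)\rfloor}{n}\Big\rfloor\le\underline K\le\overline K\le\binom{n+\lceil2/p\rceil-1}{n}.$$
*In particular, for fixed $n$ the cost is of exact order $p^{-n}$ as $p\to0$, uniformly over such $q$.*

*Proof.* The upper bound is Proposition 3.1(ii) with $m=\lceil2/p\rceil-1$.

For the lower bound, put $a:=\lfloor1/(2p)\rfloor\ge2$ and $b:=\lfloor N_a/4\rfloor\ge1$. Let $T$ be the largest integer with $Ta<s$, and take
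$$m_i:=ia,\qquad M_i:=1+ib,\qquad\rho:=2^{1/b}.$$
Since $n\ge2$,
$$\frac{N_{ia}}{N_a}\ge\frac{(ia+1)(ia+2)}{(a+1)(a+2)}\ge\frac{(i+1)(i+2)}6 .$$
So the sum in (15) is at most $3/4$. Also $S\le a\sum_{i=0}^T2^{-i}<2a\le1/p$. Theorem 4.4 gives $\underline K\ge b$. □

**Example 5.5.** Let $n\to\infty$.

- For $p=2/3$ and $q=1$, the optimal cost per doubling is asymptotic to $n$ measurements. The order $4/3$ that [14] gives for (2) corresponds to about $2.41n$.
- For $p=1/2$ and any $q>1$, it is asymptotic to $n^2/(2\log_2n)$ measurements, or to $n/\log_2n$ Jacobians.
- For $p=2/7$ and $q\ge3$, it is asymptotic to $n^3/6$ measurements, or to $n^2/6$ Jacobians.

**Remark 5.6.** These are worst-case results for deterministic methods. They do not count the work of solving the subproblems (7). When $p(1+q)\ge1$, the number of inequalities in our hard problems grows with the number of evaluations. We therefore do not claim those lower bounds for a fixed finite-dimensional $Y$, or for plain equations. The exact value of $\underline K$ for fixed $n$ remains open, as does the factor $2$ in Theorem 5.3(ii) when $1/3<p<1/2$ and $q>2$.
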